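# A short proof of the connections between posterior mean estimators and Hamilton–Jacobi partial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darbon and Langlois showed that a posterior mean estimator with Gaussian likelihood and log-concave prior is governed by a viscous Hamilton–Jacobi (HJ) equation and is the proximal mapping of a smooth convex function. Their proof quotes the Prékopa–Leindler inequality, Widder's uniqueness theorem, large deviation estimates and several theorems of convex analysis. We give a short proof that quotes none of these. Joint convexity of the solution follows from a constant that is bounded by its own square root. All the vanishing viscosity limits follow, with explicit rates, from two dilations about the posterior mode. The prior is never smoothed or differentiated. We also correct some assertions of the original statements.

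## 1. Introduction

An image $x\in\mathbb R^n$ observed with Gaussian noise is often restored by means of the energy
$$\Phi(y\,|\,x,t)=\frac{1}{2t}|x-y|^2+J(y),$$
where $t>0$ and $J$ is a convex regularization term. One may minimize this energy, or average against its Gibbs weight at a temperature $\epsilon>0$. The results are the maximum a posteriori (MAP) and posterior mean (PM) estimates
$$u_{MAP}(x,t)=\operatorname*{arg\,min}_{y}\Phi(y\,|\,x,t),\qquad u_{PM}(x,t,\epsilon)=\frac1{Z}\int y\,e^{-\Phi(y|x,t)/\epsilon}\,dy,\tag{1}$$
where $Z=Z(x,t,\epsilon)=\int e^{-\Phi(y|x,t)/\epsilon}\,dy$. The corresponding value functions are
$$S_0(x,t)=\min_y\Phi(y\,|\,x,t),\qquad S_\epsilon(x,t)=-\epsilon\ln\frac{Z(x,t,\epsilon)}{(2\pi t\epsilon)^{n/2}}.\tag{2}$$

The main theorem of Darbon and Langlois [8, Theorem 3.1] identifies $S_\epsilon$ as the unique solution of a viscous HJ equation with initial data $J$. It also describes the convexity of $S_\epsilon$, expresses the posterior mean and variance through its derivatives, and recovers $S_0$ and $u_{MAP}$ as $\epsilon\to0$. From this they obtain a formula for a convex function whose proximal mapping is $u_{PM}$ [8, Theorem 3.2]. The existence of such a function was known from work of Louchet and Moisan [15] and Gribonval [11].

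Later papers have returned to individual parts of the theorem. The convergence of $u_{PM}$ to $u_{MAP}$ is treated by Laplace's method in [21]. The bound $|u_{PM}-u_{MAP}|^2\le nt\epsilon$, which [8, Proposition 4.4] derives after the main theorem, is proved again in [9] and, with a divergence theorem for Sobolev fields, in [16]. The closest work to ours is that of Contador, Pérez-Aros and Vilches [6]. They sharpen this bound using monotonicity along rays from the mode and a stochastic comparison in polar coordinates. For the covariance bound that gives convexity in $x$, they regularize the potential and apply the Brascamp–Lieb variance inequality. The range of $u_{PM}$ is determined in [13, 14], in line with the classical theory of exponential families [2].

### 1.1. Contributions

We prove Theorems 3.1 and 3.2 of [8] under the original hypotheses, with the necessary corrections listed in Remark 3.1. There are two main simplifications.

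The first concerns joint convexity, the deepest assertion of the theorem. Lemma A.2 proves the form of Prékopa's theorem [17] that we need in two paragraphs, with no transport map, no induction on the dimension and no regularization. The best constant $A$ for even functions satisfies $A\le2^n$. A change of variables then gives $A\le\sqrt A$, so $A\le1$.

That change of variables comes from the symmetrization proof of Brascamp and Lieb [4], which first reduces to dimension one; see [20, Theorem 3.3]. The even case is a form of Anderson's inequality [1]. Feeding a best constant back into its own inequality is also a familiar device, as in Ball's inequality for Brascamp–Lieb constants (see [3]). We have not found this combination in the literature.

The second simplification concerns the limit $\epsilon\to0$. Lemma A.3 dilates the integral $Z$ about $u_{MAP}$ in two ways. It uses the same radial monotonicity as [6, Proposition 3.3], but one derivative of a Gaussian integral replaces the stochastic comparison. The lemma bounds $S_\epsilon-S_0$ and leads to
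$$|\nabla_xS_\epsilon-\nabla_xS_0|^2\le\epsilon\Delta_xS_\epsilon\le n\epsilon/t.$$
These estimates give every limit in the theorem. They replace both the large deviation argument and the theorems on convergent sequences of convex functions used in [8]. The differentiability of $S_0$ becomes a conclusion rather than an input.

In addition, a single use of dominated convergence gives the exact limit as $t\to0$ at every point, where [8] has only two bounds on the boundary of the domain. The remaining arguments are standard, and we include them so that the proof is complete. They are the Cole–Hopf and monotonicity computations of [8], a cutoff proof of Widder's theorem [22], Tweedie's formula [10], the exponential family argument for the range [2], and the supremum formula behind Moreau's theorem [12].

### 1.2. Organization

Section 2 fixes notation and lists the facts we assume. Section 3 states the two theorems and deduces the second from the first. Section 4 concludes. Appendix A proves the main theorem.

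## 2. Background

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. Integrals are over $\mathbb R^n$ unless indicated, and $e^{-\infty}=0$. The standard Gaussian measure is $\gamma$. For fixed $\epsilon$, the heat kernel is $G_t(x)=(2\pi t\epsilon)^{-n/2}e^{-|x|^2/(2t\epsilon)}$.

Besides calculus and integration theory, we use the weak maximum principle for the heat equation on a bounded cylinder, and two basic facts about convexity [18]:

- A convex set with nonempty interior has a boundary of measure zero, and has the same interior as its closure.
- A proper convex function is continuous and has subgradients on the interior of its domain.

**Definition 1** (Convex functions and conjugates). The class $\Gamma_0(\mathbb R^n)$ consists of the lower semicontinuous convex functions $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ for which $\operatorname{dom}f=\{f<+\infty\}$ is nonempty. The conjugate of $f$ is $f^*(y)=\sup_x\{\langle x,y\rangle-f(x)\}$. A differentiable concave function is maximal exactly at its critical points. Hence, for differentiable convex $f$,
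$$f(x)+f^*(y)-\langle x,y\rangle\ge0,\quad\text{with equality if and only if } y=\nabla f(x).\tag{3}$$

**Definition 2** (First-order HJ equations). For $F\in\Gamma_0(\mathbb R^n)$, the solution of $\partial_tS+\frac12|\nabla_xS|^2=0$ with initial data $F$ means its unique continuously differentiable convex solution. It is classical that this is given by the Lax–Oleinik formula $S(x,t)=\inf_y\{|x-y|^2/(2t)+F(y)\}$; see [7]. We use this fact only to identify that formula with "the solution". None of our estimates depends on it.

**Definition 3** (Viscous HJ equations). A smooth solution of
$$\partial_tS+\tfrac12|\nabla_xS|^2=\tfrac\epsilon2\Delta_xS\quad\text{in }\mathbb R^n\times(0,+\infty)\tag{4}$$
has initial data $J$ if
$$\lim_{t\to0}\int\varphi\,e^{-S(\cdot,t)/\epsilon}=\int\varphi\,e^{-J/\epsilon}\quad\text{for all }\varphi\in C_c(\mathbb R^n).$$
No condition is imposed at spatial infinity. By dominated convergence, the definition covers every nonnegative solution that tends to $J$ almost everywhere. Remark A.1 treats pointwise initial conditions with no sign assumption.

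## 3. Posterior mean estimators and Hamilton–Jacobi partial differential equations

### 3.1. Set-up

The hypotheses are those of [8], where the third appears as the normalization $\inf J=0$:

- (A1) $J\in\Gamma_0(\mathbb R^n)$;
- (A2) $\Omega:=\operatorname{int}(\operatorname{dom}J)$ is nonempty;
- (A3) $J\ge0$.

The function $\Phi(\cdot\,|\,x,t)$ is then lower semicontinuous, coercive and strictly convex, so it has exactly one minimizer. Also $0<Z\le(2\pi t\epsilon)^{n/2}$. Thus (1) and (2) are well defined, and $S_0,S_\epsilon\ge0$.

We write $\mathbb E_J$ for expectation in $y$ under the posterior density $Z^{-1}e^{-\Phi(y|x,t)/\epsilon}$. For $x\in\operatorname{dom}J$, the cone of feasible directions is
$$C_x=\{z:\ x+rz\in\operatorname{dom}J\text{ for some }r>0\}.$$

### 3.2. Connections to viscous Hamilton–Jacobi equations

The parts of the following theorem are numbered as in [8].

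**Theorem 3.1** (The viscous equation with convex initial data). *Assume (A1)–(A3).*

**(i)** *(Cauchy problem.) For each $\epsilon>0$, $S_\epsilon$ is the unique smooth solution of (4) with initial data $J$. The integral $Z$ may be restricted to $\operatorname{dom}J$, $\operatorname{dom}\partial J$ or $\Omega$. Moreover,*
$$\lim_{t\to0}S_\epsilon(x,t)=\begin{cases}J(x)-\epsilon\ln\gamma(C_x),&x\in\operatorname{dom}J,\\+\infty,&x\notin\operatorname{dom}J.\end{cases}\tag{5}$$
*This limit equals $J(x)$ for $x\in\Omega$. For $x\in\operatorname{dom}J\setminus\Omega$ it satisfies*
$$J(x)\le\lim_{t\to0}S_\epsilon(x,t)\le J(x)-\epsilon\ln\Big(\frac1{(2\pi\epsilon)^{n/2}}\int_{\operatorname{dom}J}e^{-|x-y|^2/(2\epsilon)}\,dy\Big).\tag{6}$$

**(ii)** *(Convexity and monotonicity.)*

- *(a) $S_\epsilon(x,t)-\frac{n\epsilon}2\ln t$ is jointly convex in $(x,t)$.*
- *(b) $S_\epsilon(x,t)-\frac{n\epsilon}2\ln t$ is strictly decreasing in $t$.*
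- *(c) $\frac1\epsilon S_\epsilon(x,t)-\frac n2\ln\epsilon$ is strictly decreasing in $\epsilon$.*
- *(d) $K_\epsilon(x,t):=\frac12|x|^2-tS_\epsilon(x,t)$ is strictly convex in $x$.*

**(iii)** *(Posterior mean and mean squared error.) We have*
$$u_{PM}=x-t\nabla_xS_\epsilon,\qquad\mathbb E_J\big[|y-u_{PM}|^2\big]=t\epsilon\,\nabla_x\cdot u_{PM}=nt\epsilon-t^2\epsilon\,\Delta_xS_\epsilon.\tag{7}$$
*The map $x\mapsto u_{PM}(x,t,\epsilon)$ is a smooth diffeomorphism from $\mathbb R^n$ onto $\Omega$.*

**(iv)** *(Vanishing viscosity.) The function $S_0$ is convex and continuously differentiable, and it solves $\partial_tS_0+\frac12|\nabla_xS_0|^2=0$. As $\epsilon\to0$,*
$$S_\epsilon\to S_0,\quad\nabla_xS_\epsilon\to\nabla_xS_0,\quad\partial_tS_\epsilon\to\partial_tS_0,\quad\tfrac\epsilon2\Delta_xS_\epsilon\to0,\quad u_{PM}\to u_{MAP},$$
*uniformly on compact subsets of $\mathbb R^n\times(0,+\infty)$. More precisely, with $S_1$ denoting $S_\epsilon$ at $\epsilon=1$,*
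$$0\le S_\epsilon-S_0\le\epsilon S_1+\frac{n\epsilon}2\ln\frac1\epsilon\qquad(0<\epsilon\le1),\tag{8}$$
$$|\nabla_xS_\epsilon-\nabla_xS_0|^2\le\epsilon\Delta_xS_\epsilon\le\frac{n\epsilon}t\qquad(\epsilon>0).\tag{9}$$

The proof occupies Appendix A.

**Remark 3.1** (Corrections to the original statements). Formulas (5), (8) and (9) are additions to [8, Theorem 3.1]. We also depart from the March 2020 text of [8] in three places, where it cannot hold as printed.

1. The limit of $S_\epsilon$ as $t\to0$ at an interior point is printed as $e^{-J(x)/\epsilon}$. That is the limit of $e^{-S_\epsilon/\epsilon}$; the intended value is $J(x)$.
2. Part (ii)(c) is printed for $S_\epsilon-\frac{n\epsilon}2\ln\epsilon$. If $J=0$, then $S_\epsilon=0$ and this function increases on $(0,1/e)$. Our (ii)(c) is equivalent to the assertion actually proved in [8, Lemma A.1(ii)(c)].
3. In [8], $u_{PM}$ is treated as a bijection onto $\mathbb R^n$, and $K_\epsilon^*$ is said to be $C^2$ on $\mathbb R^n$. The correct set is $\Omega$ in both cases. Theorems 3.1(iii) and 3.2 show that the original assertions hold exactly when $\operatorname{dom}J=\mathbb R^n$.

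**Example 1** ($\ell_1$ regularization). Let $J(y)=\sum_i|y_i|$. Then $S_0(0,t)=0$, and the substitution $y=\epsilon z$ gives
$$S_\epsilon(0,t)=\frac{n\epsilon}2\ln\frac1\epsilon-n\epsilon\ln\Big(\frac1{\sqrt{2\pi t}}\int_{\mathbb R}e^{-|z|-\epsilon z^2/(2t)}\,dz\Big)=\frac{n\epsilon}2\ln\frac1\epsilon+O(\epsilon).$$
The leading term in (8) is therefore sharp. For Lipschitz data, the optimal order $\epsilon\ln(1/\epsilon)$ is already known; see [5].

### 3.3. Connections to first-order Hamilton–Jacobi equations

We now deduce the proximal representation. Conjugates of $K_\epsilon$ are taken in its first variable.

**Theorem 3.2** (The posterior mean as a proximal mapping). *Assume (A1)–(A3), fix $t,\epsilon>0$, and put $F(y)=K_\epsilon^*(y,t)-\frac12|y|^2$. Then $F\in\Gamma_0(\mathbb R^n)$, so the first-order HJ equation with initial data $F$ has the solution*
$$\tilde S_0(x,s)=\inf_y\Big\{\frac1{2s}|x-y|^2+F(y)\Big\}.$$
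*At $s=1$ the infimum equals $tS_\epsilon(x,t)$ and is attained only at $y=u_{PM}(x,t,\epsilon)$. The function $K_\epsilon^*(\cdot,t)$ is $C^\infty$ on $\Omega$ and equals $+\infty$ outside the closure of $\operatorname{dom}J$.*

*Proof.* Write $K=K_\epsilon(\cdot,t)$, so that $\nabla K=u_{PM}$ by (7). The definitions of $K$ and $F$ give
$$\tfrac12|x-y|^2+F(y)-tS_\epsilon(x,t)=K(x)+K^*(y)-\langle x,y\rangle.$$
By (3), the right side is nonnegative and vanishes exactly at $y=u_{PM}(x,t,\epsilon)$. This proves the assertion at $s=1$ and shows that $F$ is finite somewhere. Substituting $x=y+z$ in the definition of $K^*$ gives
$$F(y)=\sup_z\big\{tS_\epsilon(y+z,t)-\tfrac12|z|^2\big\}.$$
By Theorem 3.1(ii)(a), this is a supremum of continuous convex functions of $y$. Hence $F\in\Gamma_0(\mathbb R^n)$.

Let $X:\Omega\to\mathbb R^n$ be the smooth inverse of $\nabla K$. By (3), $K^*(y)=\langle X(y),y\rangle-K(X(y))$ on $\Omega$, and this function is smooth.

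Finally, let $y$ lie outside the closure of $\operatorname{dom}J$. Choose $a$ with $\langle a,y-v\rangle\ge1$ for all $v\in\Omega$. Since $\nabla K$ takes values in $\Omega$, the function $\lambda\mapsto\langle\lambda a,y\rangle-K(\lambda a)$ has derivative at least $1$. Thus $K^*(y)=+\infty$. ∎

## 4. Conclusion

Once the classical heat equation computations are made, the Darbon–Langlois theorem rests on changes of variables in the partition function. Passing to the midpoint and half-difference of two integration variables gives joint convexity. Dilating about the mode gives the vanishing viscosity limit and its rates. Both operations apply directly to extended-valued convex functions, which is why constraints and nonsmooth regularization terms need no separate treatment.

## Appendix A. Proof of Theorem 3.1

We begin with three independent lemmas. They supply, in order, the uniqueness in (i), the convexity in (ii)(a), and the estimates in (iv).

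**Lemma A.1** (Nonnegative solutions of the heat equation). *Let $w\ge0$ be a smooth solution of $\partial_tw=\frac\epsilon2\Delta w$ on $\mathbb R^n\times(0,+\infty)$. Then, for each $t>0$,*
$$\sup_{0<s<t}\int w(y,s)\,e^{-|y|^2/(4t\epsilon)}\,dy<+\infty.\tag{10}$$
*If, along some sequence $s_k\to0$, the measures $w(y,s_k)\,dy$ converge against $C_c(\mathbb R^n)$ to a Radon measure $\mu$, then $w(\cdot,t)=G_t*\mu$ for all $t>0$.*

*Proof.* Let $\chi\ge0$ be smooth, compactly supported, radially nonincreasing, and equal to $1$ on the unit ball. Put $\chi_R=\chi(\cdot/R)$ for $R\ge1$.

*Step 1.* Fix $0<s<t$. The solution $G_\tau*(\chi_Rw(\cdot,s))$ starts below $w(\cdot,s)$ and tends to $0$ at spatial infinity, uniformly for $\tau\le3t$. Since $w\ge0$, the maximum principle on large balls shows that it stays below $w(\cdot,s+\tau)$. Evaluate at the origin with $\tau=3t-s$ and let $R\to\infty$:
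$$\int w(y,s)\,G_{3t-s}(y)\,dy\le w(0,3t).$$
As $2t<3t-s<3t$, this implies (10).

*Step 2.* By translation, it suffices to compute $w(0,t)$. Let $L=\partial_s+\frac\epsilon2\Delta_y$ and $\varphi(y,s)=\chi_R(y)G_{t-s}(y)$. Integration by parts gives
$$\frac d{ds}\int w\varphi\,dy=\int w\,L\varphi\,dy,\qquad L\varphi=\epsilon\langle\nabla\chi_R,\nabla G_{t-s}\rangle+\tfrac\epsilon2G_{t-s}\Delta\chi_R.\tag{11}$$
The function $L\varphi$ vanishes for $|y|<R$. For $|y|\ge1$ and $0<\tau\le t$, we have $G_\tau+|\nabla G_\tau|\le Ce^{-|y|^2/(3t\epsilon)}$. Hence
$$|L\varphi|\le C'e^{-R^2/(12t\epsilon)}\,e^{-|y|^2/(4t\epsilon)},$$
with $C'$ independent of $R$ and $s$.

Integrate (11) over $(s_k,t)$. At the upper end, $\int w\varphi\,dy$ tends to $w(0,t)$. At the lower end, $\varphi(\cdot,s_k)\to\chi_RG_t$ uniformly, with a fixed compact support. Using (10), we obtain
$$w(0,t)-\int\chi_RG_t\,d\mu=O\big(e^{-R^2/(12t\epsilon)}\big).$$
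Let $R\to\infty$ and apply monotone convergence. ∎

**Lemma A.2** (Midpoint form of Prékopa's theorem). *Let $\mathcal F$ be the class of bounded, Borel, log-concave functions $f:[-1,1]\times\mathbb R^n\to[0,+\infty)$ for which $M_f(s)=\int f(s,y)\,dy$ is finite for every $s$. Then*
$$M_f(1)\,M_f(-1)\le M_f(0)^2\qquad\text{for all }f\in\mathcal F.$$

*Proof.* *Step 1.* Call $g\in\mathcal F$ even if $g(-s,-y)=g(s,y)$. For such $g$ and any $y,a\in\mathbb R^n$,
$$g\Big(0,\frac{y-a}2\Big)\ge\sqrt{g(1,y)\,g(-1,-a)}\ge\min\{g(1,y),\,g(1,a)\}.$$
Integrate in $y$, and let $g(1,a)$ increase to $\sup g(1,\cdot)$. Monotone convergence gives $2^nM_g(0)\ge M_g(1)$. There is therefore a least constant $A\in[0,2^n]$ such that
$$M_g(1)\le A\,M_g(0)\qquad\text{for all even }g\in\mathcal F.\tag{12}$$

*Step 2.* Let $f\in\mathcal F$. For each $m\in\mathbb R^n$, the function $g_m(s,z)=f(s,m+z)\,f(-s,m-z)$ is even and belongs to $\mathcal F$. The substitution $(y,y')=(m+z,m-z)$ gives
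$$M_f(s)\,M_f(-s)=2^n\int M_{g_m}(s)\,dm.$$
Apply (12) to each $g_m$ and integrate in $m$:
$$M_f(1)\,M_f(-1)\le A\,M_f(0)^2.\tag{13}$$
If $f$ is itself even, then $M_f(-1)=M_f(1)$, so (13) says that (12) holds with $\sqrt A$ in place of $A$. By minimality, $A\le\sqrt A$. Thus $A\le1$, and (13) proves the lemma. ∎

**Lemma A.3** (Dilations about the mode). *Under (A1)–(A3), inequality (8) holds, and for every $\epsilon>0$,*
$$\mathbb E_J\big[|y-u_{MAP}(x,t)|^2\big]\le nt\epsilon.\tag{14}$$

*Proof.* Fix $(x,t)$, write $u=u_{MAP}(x,t)$, and set
$$\Psi(z)=\Phi(u+z\,|\,x,t)-S_0(x,t),\qquad D(z)=\Psi(z)-\frac{|z|^2}{2t}.$$
Both functions vanish at $0$. Both are convex, since $D$ differs from $J(u+\cdot)$ by an affine function. As $\Psi\ge0$,
$$\lambda D(z)\ge D(\lambda z)\ge-\frac{\lambda^2|z|^2}{2t}\qquad(0<\lambda\le1).$$
Dividing by $\lambda$ and letting $\lambda\to0$ shows that $D\ge0$. The first inequality then gives $D(\lambda z)\le D(z)$.

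*Step 1.* For $\sigma>0$, let
$$I(\sigma)=\int e^{-D(\sigma z)/\epsilon}\,d\gamma(z)=\frac1{(2\pi\sigma^2)^{n/2}}\int e^{-|z|^2/(2\sigma^2)-D(z)/\epsilon}\,dz.$$
The first expression shows that $I\le1$ and that $I$ is nonincreasing. The second can be differentiated in $\sigma$ under the integral sign. At $\sigma^2=t\epsilon$ its integrand is $e^{-\Psi(z)/\epsilon}$, so at that value
$$1\ge I(\sigma)=e^{-(S_\epsilon-S_0)/\epsilon},\qquad0\ge\frac{\sigma I'(\sigma)}{I(\sigma)}=-n+\frac{\mathbb E_J[|y-u|^2]}{t\epsilon}.$$
These are the lower bound in (8) and inequality (14).

*Step 2.* For $0<\epsilon\le1$, convexity gives $\Psi(\epsilon z)\le\epsilon\Psi(z)$. Therefore
$$e^{-(S_\epsilon-S_0)/\epsilon}=\frac{\epsilon^n}{(2\pi t\epsilon)^{n/2}}\int e^{-\Psi(\epsilon z)/\epsilon}\,dz\ge\frac{\epsilon^{n/2}}{(2\pi t)^{n/2}}\int e^{-\Psi(z)}\,dz=\epsilon^{n/2}e^{-(S_1-S_0)}.$$
Taking logarithms and using $S_0\ge0$ gives the upper bound in (8). ∎

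**Proof of Theorem 3.1(i).** We have $\Omega\subset\operatorname{dom}\partial J\subset\operatorname{dom}J$, and these sets differ by null sets. This proves the assertion about the domain of integration.

Put $w_\epsilon=e^{-S_\epsilon/\epsilon}=G_t*e^{-J/\epsilon}$. Since $e^{-J/\epsilon}$ is bounded and is positive on $\Omega$, the function $w_\epsilon$ is a smooth positive solution of the heat equation. For any smooth $S$ and $w=e^{-S/\epsilon}$,
$$\partial_tw-\tfrac\epsilon2\Delta_xw=-\frac w\epsilon\Big(\partial_tS+\tfrac12|\nabla_xS|^2-\tfrac\epsilon2\Delta_xS\Big).\tag{15}$$
Hence $S_\epsilon$ solves (4).

To find the initial values, write
$$w_\epsilon(x,t)=\int e^{-J(x+\sqrt{t\epsilon}\,z)/\epsilon}\,d\gamma(z).$$
If $x\in\operatorname{dom}J$ and $z\in C_x$, then $J(x+rz)\to J(x)$ as $r\downarrow0$: convexity bounds the upper limit, and lower semicontinuity bounds the lower limit. If $x\in\operatorname{dom}J$ and $z\notin C_x$, then $J(x+rz)=+\infty$ for all $r>0$. If $x\notin\operatorname{dom}J$, then $J(x+rz)\to+\infty$ by lower semicontinuity. Dominated convergence now gives (5). For $x\in\Omega$ we have $C_x=\mathbb R^n$. For every $x\in\operatorname{dom}J$ we have $C_x\supset(\operatorname{dom}J-x)/\sqrt\epsilon$, which gives (6).

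In particular, $w_\epsilon(\cdot,t)\to e^{-J/\epsilon}$ boundedly and almost everywhere, so $S_\epsilon$ has initial data $J$. If $S$ is any smooth solution with these data, then (15) and Lemma A.1 give $e^{-S/\epsilon}=G_t*e^{-J/\epsilon}$. Thus $S=S_\epsilon$.

**Proof of Theorem 3.1(ii)(a)–(c).** By (2),
$$S_\epsilon-\tfrac{n\epsilon}2\ln t=-\epsilon\ln Z+\tfrac{n\epsilon}2\ln(2\pi\epsilon),\qquad\tfrac1\epsilon S_\epsilon-\tfrac n2\ln\epsilon=-\ln Z+\tfrac n2\ln(2\pi t).$$
For $y\in\operatorname{dom}J\setminus\{x\}$, the integrand of $Z$ is strictly increasing in $t$ and, by (A3), in $\epsilon$. This proves (b) and (c).

The function $\Phi$ is jointly convex in $(y,x,t)$, because $|z|^2/(2t)=\sup_p\{\langle p,z\rangle-t|p|^2/2\}$. Parametrize any segment in $\mathbb R^n\times(0,+\infty)$ affinely as $(x_s,t_s)$, with $s\in[-1,1]$. Lemma A.2, applied to $f(s,y)=e^{-\Phi(y|x_s,t_s)/\epsilon}$, shows that $-\ln Z$ is midpoint convex in $(x,t)$. It is continuous, hence convex. This proves (a).

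**Proof of Theorem 3.1(ii)(d) and (iii).** Expanding the square in $\Phi$ gives
$$K_\epsilon(x,t)=t\epsilon\ln\Big(\frac1{(2\pi t\epsilon)^{n/2}}\int e^{(\langle x,y\rangle-|y|^2/2-tJ(y))/(t\epsilon)}\,dy\Big).\tag{16}$$
Differentiating under the integral sign,
$$\nabla_xK_\epsilon=u_{PM},\qquad\nabla_x^2K_\epsilon=\frac1{t\epsilon}\,\mathbb E_J\big[(y-u_{PM})(y-u_{PM})^{\mathsf T}\big].$$
The first identity and the trace of the second are (7). The Hessian is positive definite, because a measure with a density is not carried by a hyperplane. This proves (ii)(d).

It follows that $u_{PM}$ is injective in $x$ and, by the inverse function theorem, is a smooth diffeomorphism onto an open set. Each of its values is the mean of a measure carried by the closed convex set $\overline{\operatorname{dom}J}$, and so lies in that set. Being open, the range is contained in $\Omega$.

Conversely, let $v\in\Omega$. Choose $r>0$ such that the closed ball of radius $3r$ about $v$ lies in $\Omega$; then $J$ is bounded on this ball. For $x\ne0$, restrict the integral in (16) to the ball of radius $r$ about $v+2rx/|x|$. There $\langle x,y-v\rangle\ge r|x|$, so
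$$K_\epsilon(x,t)-\langle x,v\rangle\ge r|x|-C,$$
with $C$ independent of $x$. The left side therefore has a minimizer, and at that point $u_{PM}=v$.

**Proof of Theorem 3.1(iv).** Lemma A.3 gives (8). Since $S_1$ is continuous, $S_\epsilon\to S_0$ locally uniformly. By (ii)(a), $S_0$ is convex.

Put $p=(x-u_{MAP})/t$. By (14) and (7),
$$nt\epsilon\ \ge\ \mathbb E_J\big[|y-u_{PM}|^2\big]+|u_{PM}-u_{MAP}|^2\ =\ nt\epsilon-t^2\epsilon\,\Delta_xS_\epsilon+t^2|\nabla_xS_\epsilon-p|^2.$$
Together with the nonnegativity of the mean squared error in (7), this gives
$$|\nabla_xS_\epsilon-p|^2\le\epsilon\Delta_xS_\epsilon\le\frac{n\epsilon}t.\tag{17}$$
Hence $\nabla_xS_\epsilon\to p$, $u_{PM}\to u_{MAP}$ and $\epsilon\Delta_xS_\epsilon\to0$, all locally uniformly. In particular, $p$ is continuous. Equation (4) then gives $\partial_tS_\epsilon\to-\frac12|p|^2$ locally uniformly.

Thus $S_\epsilon$ and all its first derivatives converge locally uniformly. The limit $S_0$ is therefore continuously differentiable, with $\nabla_xS_0=p$ and $\partial_tS_0=-\frac12|p|^2$. This proves the first-order equation and the remaining limits, and it turns (17) into (9). ∎

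**Remark A.1** (Pointwise initial data). Uniqueness also holds if the initial condition is read as the pointwise limits in Theorem 3.1(i). More generally, let $S$ be a smooth solution of (4) such that $S(x,t)\to J(x)$ for almost every $x$, and $\liminf_{t\to0}S(x,t)>-\infty$ for every $x$.

Put $w=e^{-S/\epsilon}$. By (10), some sequence $w(y,s_k)\,dy$ with $s_k\to0$ converges against $C_c(\mathbb R^n)$ to a Radon measure $\mu$. Lemma A.1 gives $w=G_t*\mu$. Hence $t^{-n/2}\mu(B(x,\sqrt t))\le Cw(x,t)$, which stays bounded as $t\to0$ for every $x$. A positive singular measure has infinite density almost everywhere with respect to itself [19, Theorem 7.15]. Therefore $\mu=h\,dy$ for some function $h$. Since $h$ is integrable against every Gaussian, $G_t*h\to h$ in $L^1_{\rm loc}$. It follows that $h=e^{-J/\epsilon}$ almost everywhere, and $S=S_\epsilon$.

Almost everywhere convergence alone would not suffice: for any $b$, the solution $w_\epsilon+G_t(\cdot-b)$ has the same initial limits as $w_\epsilon$ away from $b$.

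## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6 (1955).

[2] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory.* Wiley, 1978.

[3] J. Bennett, N. Bez, S. Buschenhenke, M. G. Cowling and T. C. Flock. On the nonlinear Brascamp–Lieb inequality. *Duke Math. J.* 169 (2020).

[4] H. J. Brascamp and E. H. Lieb. Some inequalities for Gaussian measures and the long-range order of the one-dimensional plasma. In *Functional Integration and its Applications.* Clarendon Press, 1975.

[5] L.-P. Chaintron and S. Daudin. Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton–Jacobi equations. arXiv:2502.09103, 2025.

[6] G. Contador, P. Pérez-Aros and E. Vilches. Sharp bounds for stochastic proximal and projection estimators via radial dominance. arXiv:2607.08670, 2026.

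[7] J. Darbon. On convex finite-dimensional variational methods in imaging sciences and Hamilton–Jacobi equations. *SIAM J. Imaging Sci.* 8 (2015).

[8] J. Darbon and G. P. Langlois. On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations. arXiv:2003.05572, March 2020.

[9] N. Di, E. C. Chi and S. Wu Fung. Operator splitting with Hamilton–Jacobi-based proximals. arXiv:2601.22370, 2026.

[10] B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106 (2011).

[11] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* 59 (2011).

[12] J.-B. Hiriart-Urruty and Ph. Plazanet. Moreau's decomposition theorem revisited. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 6, suppl. (1989).

[13] S. Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393, 2026.

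[14] K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.

[15] C. Louchet and L. Moisan. Posterior expectation of the total variation model: properties and experiments. *SIAM J. Imaging Sci.* 6 (2013).

[16] D. Morales, P. Pérez-Aros and E. Vilches. Convergence rates for stochastic proximal and projection estimators. arXiv:2602.06750, 2026.

[17] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).

[18] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[19] W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[20] A. Saumard and J. A. Wellner. Log-concavity and strong log-concavity: a review. *Stat. Surv.* 8 (2014). arXiv:1404.5886.

[21] R. J. Tibshirani, S. Wu Fung, H. Heaton and S. Osher. Laplace meets Moreau: smooth approximation to infimal convolutions using Laplace's method. *J. Mach. Learn. Res.* 26 (2025).

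[22] D. V. Widder. Positive temperatures on an infinite rod. *Trans. Amer. Math. Soc.* 55 (1944).
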